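\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Fair and Efficient Assignment with Smoothly Noisy Priorities\\ and Bounded Overbooking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the assignment problem with uncertain priorities, school seats go to students whose common priority order is known only as a distribution. Shen, Wang, Zhu, Fain and Munagala introduced two fairness conditions for this problem, stochastic envy-freeness (SEF) and likelihood envy-freeness (LEF). They showed that LEF conflicts both with SEF and with ordinal efficiency (OE), and asked whether the first conflict disappears in natural generative models. We show that both conflicts disappear in standard models of noisy scores if each school may be overbooked by a bounded number of seats, with capacities still met in expectation. Suppose that a score is a merit from an interval of length $\Delta$ plus independent noise, and that the common noise density is positive and smooth with integrable derivatives. Then, for all preferences, some lottery satisfies OE, SEF and LEF \emph{exactly} and never exceeds a capacity by more than a constant. The constant depends on the noise and on $\Delta$, but not on the capacities or on the numbers of students and schools. For Plackett--Luce priorities with weight ratio $W$, it is $O(\sqrt{1+\log W})$. For priority classes with uniform tie-breaking, one seat suffices. Some assumption on the priority is needed. With capacities of order $c$, OE and LEF can require $\Omega(c)$ extra seats for arbitrary priorities, and $\Omega(\sqrt c)$ for arbitrary independent scores. The latter bound is tight up to logarithmic factors.
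\end{abstract}

\section{Introduction}

Consider an admissions authority that ranks applicants by an examination and knows that the examination is noisy. The evidence gives it a distribution over rankings, and it wants to assign seats by a lottery that respects this distribution. Shen, Wang, Zhu, Fain and Munagala~\cite{Shen} formulated three requirements for such a lottery. \emph{Ordinal efficiency} (OE) says that applicants cannot gain by trading admission probabilities. \emph{Stochastic envy-freeness} (SEF) says that an applicant whose rank is stochastically better than another's prefers her own chances to his. \emph{Likelihood envy-freeness} (LEF) says that she envies him after the draw with probability at most the probability that he outranks her.

The two classical mechanisms divide these properties between them. Drawing a ranking and letting applicants choose in turn gives LEF. Suitable simultaneous eating algorithms give OE and SEF. Shen et al.\ proved that in general one has to choose, since LEF is incompatible with each of the other two. Their examples use strongly correlated priorities. Their first open question is whether SEF and LEF become compatible under natural generative assumptions.

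We show that all three properties are compatible for the usual models of noisy scores, with no assumption on preferences, if schools tolerate bounded overbooking. The expected enrollment of a school remains at most its capacity, and the realized enrollment exceeds capacity by at most $k$. Overbooking therefore adds no supply on average. Its only role is to weaken the correlations that capacities force on the lottery.

It is not surprising that enough overbooking helps. One can fix admission cutoffs that clear the market in expectation and then draw all scores independently. But the enrollment of a school with $c$ seats can then fluctuate by about $\sqrt c$, and we prove that for general independent scores this much overbooking is unavoidable. Our main result is that, for smooth noise and a bounded range of merit, the required overbooking does not grow with the market at all.

\subsection{Contributions}

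Table~\ref{tab} summarizes the results. There are $n$ students and $m$ schools, and seats in one school are interchangeable.

Our main result is Theorem~\ref{thm:main}. Fix a positive smooth noise density $f$ with integrable derivatives, such as the Gaussian, Gumbel or logistic density, and a bound $\Delta$ on differences in merit. Then a constant number $k(f,\Delta)$ of extra seats per school suffices for exact OE, SEF and LEF in every market. We do not make this constant explicit in general. For the Plackett--Luce model we show that it is $O(\sqrt{1+\log W})$, where $W$ is the ratio of the largest weight to the smallest (Theorem~\ref{thm:PL}). If capacities are hard limits, one can instead hold back $k$ seats in each school, provided enough seats remain. SEF and LEF then hold exactly, and OE holds for the reduced capacities.

For priority classes with uniform tie-breaking, a single extra seat suffices (Theorem~\ref{thm:one}). More generally, with one extra seat per school, every envy-free random assignment can be implemented so that each student envies each other student with probability at most $1/2$.

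\begin{table}[htbp]
\centering
\begin{tabular}{||l||c|c||}
\hline
Priority & Extra seats that suffice & Can be necessary\\
\hline\hline
Arbitrary & & $\Omega(c)$\\
\hline
Independent scores$^*$ & $O(\sqrt{c\log(nm)}+\log(nm))$ & $\Omega(\sqrt c)$\\
\hline
Independent scores, density ratios $\le\Lambda$ $^*$ & $\lceil 8\Lambda\rceil$ & unbounded in $\Lambda$\\
\hline
Regular noise $f$, merit range $\Delta$ & $k(f,\Delta)$ & \\
\hline
Plackett--Luce, weight ratio $W$ & $O(\sqrt{1+\log W})$ & \\
\hline
Classes with uniform tie-breaking & $1$ & \\
\hline
\end{tabular}
\caption{\label{tab}Overbooking per school for exact OE, SEF and LEF, where $c$ is the largest capacity. In the starred rows, SEF is guaranteed when the scores are stochastically ordered. The lower bounds use only OE and LEF.}
\end{table}

The lower bounds do not apply to the last three rows. We do not know whether overbooking can be avoided altogether there.

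The proof of the main result has three steps. First, we let students eat at speeds given by score densities, and round the result by maximum entropy on the enlarged set of seats. The spare seats make any two students nearly independent. Second, we show that the remaining dependence is harmless when the two densities overlap enough. A student does not envy a rival who precedes her so narrowly that one of them would choose the same school at either score, and this slack pays for the whole rounding error. Third, Gaussian and Gumbel densities have unbounded ratios in their tails, so we replace them. LEF depends only on pairwise comparison probabilities, and we construct other densities that have bounded ratios and exactly the same comparison probabilities.

\subsection{Related Work}

\paragraph{Random assignment.} Bogomolnaia and Moulin~\cite{BM} introduced OE and eating algorithms. Che and Kojima~\cite{CK} showed that random serial dictatorship and probabilistic serial become equivalent as capacities grow, which reconciles the three properties asymptotically for the uniform priority. Our guarantees are exact in every finite market.

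For the uniform priority, LEF is the \emph{decomposition envy-freeness} of Kawase, Suksompong, Sumita and Yokoi~\cite{KSSY}. They asked whether every envy-free random assignment has such a decomposition, and proved it for three agents and for two preference types. Li, He and Li~\cite{LHL} settled four agents and further cases. They also studied the maximum-entropy decomposition, showing that it works when all agents but two have the same preference and that it can fail with four agents. Theorem~\ref{thm:one} shows that it always works once each object has a spare copy.

\paragraph{Uncertain merit.} Singh, Kempe and Joachims~\cite{SKJ} study rankings that are fair with respect to a distribution over merits. Devic, Kempe, Sharan and Korolova~\cite{DKSK} extend this approach to two-sided markets. We use the axioms of~\cite{Shen}. Our eating step resembles their Unit-time Eating algorithm with scores in place of ranks, and its closing times are market-clearing cutoffs in the sense of Azevedo and Leshno~\cite{AL}. Yellott~\cite{Yellott} observed that pairwise comparison probabilities do not determine the noise distribution. Section~\ref{sec:gen} exploits this freedom.

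\paragraph{Near-feasibility and rounding.} Small changes to capacities have been used to obtain fair combinatorial assignments~\cite{Budish,NPV} and stable matchings with couples~\cite{NV}. There they repair a failure of integrality. Here they control the joint distribution of every pair of students. Maximum-entropy rounding of matchings goes back to Asadpour and Saberi~\cite{AS}. Nearly independent rounding under cardinality and knapsack constraints is studied in~\cite{BPRST,HPST}.

\section{Preliminaries}

There are $n\ge2$ students (agents) and $m$ schools. School $a$ has an integer capacity $c_a\ge1$, and $\sum_a c_a\ge n$. Agent $i$ has a strict preference $\succ_i$ over schools.

A \emph{lottery} is a random map $Y:[n]\to[m]$. Its \emph{random assignment} is the matrix $X$ with entries $x_{ia}=\Pr[Y_i=a]$ and rows $X_i$. A nonnegative matrix with unit row sums is \emph{feasible} if $\sum_i x_{ia}\le c_a$ for all $a$. Let $N_a$ be the number of agents that $Y$ sends to $a$.

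\begin{definition}[Overbooking]
For an integer $k\ge0$, a lottery is \emph{$k$-overbooked} if its random assignment is feasible and, with probability one, $N_a\le c_a+k$ for every school $a$.
\end{definition}

A \emph{random priority} $\Sigma$ is a distribution over bijections $\sigma:[n]\to[n]$, where rank $1$ is best. Write $p_{ji}=\Pr[\sigma(j)<\sigma(i)]$. We say that $\Sigma$ comes from \emph{independent scores} if it sorts independent real variables $t_1,\dots,t_n$, each with a density, in increasing order. Thus low scores are good. The scores are \emph{stochastically ordered} if any two of their distribution functions are pointwise comparable.

\section{Desiderata}

\subsection{Efficiency}

One distribution \emph{dominates} another under a given order if, for every $r$, it puts at least as much mass on the $r$ best alternatives.

\begin{definition}[OE~\cite{BM}]
A feasible matrix $X$ is \emph{ordinally efficient} if there is no feasible $X'\ne X$ such that $X'_i$ dominates $X_i$ under $\succ_i$ for every $i$.
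\end{definition}

\subsection{Fairness}

\begin{definition}[SEF~\cite{Shen}]
A matrix $X$ is \emph{stochastically envy-free} if $X_i$ dominates $X_j$ under $\succ_i$ whenever the distribution of $\sigma(i)$ dominates that of $\sigma(j)$.
\end{definition}

\begin{definition}[LEF~\cite{Shen}]
A lottery is \emph{likelihood envy-free} if $\Pr[Y_j\succ_i Y_i]\le p_{ji}$ for all $i\ne j$.
\end{definition}

A lottery satisfies OE or SEF if its random assignment does. With unit capacities and $k=0$, these are the conditions of~\cite{Shen}, where LEF is written for the complementary events. When seats are interchangeable, the form above expresses that two students at the same school do not envy each other.

\section{Impossibility Results}

We first show that bounded overbooking cannot work for all priorities, or even for all independent scores. Part (i) replicates an example of~\cite{Shen}.

\begin{theorem}\label{thm:lower}
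For every integer $c\ge1$, consider $4c$ agents and three schools with capacities $c,c,2c$.
\begin{enumerate}
\item[(i)] For some preferences and some random priority, every $k$-overbooked lottery satisfying OE and LEF has $k\ge c/6$.
\item[(ii)] For some preferences and some independent scores, every $k$-overbooked lottery satisfying OE and LEF has $k\ge\sqrt c/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call the schools $a,b,z$. A group $A$ of $2c$ agents has preference $a\succ b\succ z$, and a group $B$ of $2c$ agents has preference $b\succ a\succ z$. Total capacity equals $n$. Hence $N_a$ and $N_b$ have mean $c$ and lie in $[c-2k,c+k]$. By OE,
\begin{equation}\label{eq:dich}
\text{no member of $A$ ever gets $b$, or no member of $B$ ever gets $a$,}
\end{equation}
since otherwise two agents could exchange probability to their mutual benefit.

(i) Split the groups into blocks $A_1,A_2,B_1,B_2$ of size $c$, each with a fixed internal order. The priority is $A_1A_2B_1B_2$ or $B_1B_2A_1A_2$, with equal probability. We may assume $k<c/2$ and, by symmetry, that no member of $B$ ever gets $a$.

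By LEF, a member of $A_2$ gets $a$ only if all of $A_1$ does. So at least $c-2k$ members of $A_1$ are always at $a$. Likewise a member of $B_2$ gets $b$ only if all of $B_1$ does, so at least $c-k$ members of $B_2$ are always at $z$. Every outcome therefore has at least $(c-k)(c-2k)\ge c^2-3ck$ envious pairs in $B_2\times A_1$. LEF allows $c^2/2$ in expectation, so $k\ge c/6$.

(ii) Number each group from $1$ to $2c$. The score of member $i$ of $A$ is uniform on $[i-1,i]\cup[4c+i-1,4c+i]$. The score of member $i$ of $B$ is uniform on $[2c+i-1,2c+i]$. Then the order within $B$ is certain, comparisons between the groups have probability $1/2$, and $p_{ji}=1/4$ for $i<j$ in $A$. Suppose $k<\sqrt c/2$, so that $0<N_b<2c$.

If no member of $A$ ever gets $b$, then some member of $B$ is always at $b$, and by LEF the first one is. An agent $i\in A$ envies her whenever $i$ is not at $a$. Hence $x_{ia}\ge1/2$, and the capacity of $a$ forces equality and excludes $B$ from $a$.

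If no member of $B$ ever gets $a$, then some member of $B$ is always at $z$, and by LEF the last one is. She envies everyone at $a$. Hence $x_{ia}\le1/2$ for $i\in A$, and $\E N_a=c$ forces equality.

In both cases $N_a=\sum_{i\in A}Z_i$, where $Z_i=\mathbf 1[Y_i=a]$ has mean $1/2$. For $i<j$, LEF gives $\Pr[Z_i=0,Z_j=1]\le1/4$, that is, $\operatorname{Cov}(Z_i,Z_j)\ge0$. So $\operatorname{Var}N_a\ge c/2$. But $\E[(N_a-c+2k)(c+k-N_a)]\ge0$ gives $\operatorname{Var}N_a\le2k^2<c/2$, a contradiction.
\end{proof}

The $k$-overbooked lotteries satisfying \eqref{eq:dich} form a compact set, so (ii) survives small changes in the numbers $p_{ji}$. In particular it survives mixing each score density with a little of the uniform density on $[0,6c]$, which makes all density ratios bounded. The dependence on $\Lambda$ in Theorem~\ref{thm:ratio} below therefore cannot be removed.

\section{Algorithms}

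Our lotteries are built in two stages. An eating algorithm fixes the random assignment, which determines OE and SEF. A rounding step then chooses the joint distribution, which determines LEF.

\subsection{Proxy Eating}

\begin{definition}[Proxy]
Densities $g_1,\dots,g_n$ on $\R$ form a \emph{proxy} for $\Sigma$ if independent variables $t_i$ with these densities satisfy $\Pr[t_j<t_i]=p_{ji}$ for all $i\ne j$. The proxy is \emph{ordered} if these variables are stochastically ordered.
\end{definition}

Independent scores are a proxy for the priority they generate, but there may be better ones. We write $G_i$ both for the distribution function of $g_i$ and for the corresponding measure.

\begin{algorithm}[htbp]
Let time $t$ run from $-\infty$ to $\infty$, with all schools initially open\;
At time $t$, agent $i$ consumes her favorite open school $y_i(t)$ at rate $g_i(t)$\;
Close school $a$ at the first time $\tau_a$ at which $c_a$ units of it have been consumed, with $\tau_a=\infty$ if there is none\;
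Output $x_{ia}=G_i(\{t:y_i(t)=a\})$\;
\caption{Proxy Eating}
\end{algorithm}

Since $\sum_a c_a\ge n$, all schools can be closed only after every agent has finished. We ignore such times, which have measure zero under every $G_i$. A school that is open at some time is open at all earlier times, so
\begin{equation}\label{eq:mono}
s\le t\quad\Longrightarrow\quad y_i(s)\succeq_i y_j(t).
\end{equation}

\paragraph{Analysis.} The following lemma adapts the usual arguments for eating algorithms~\cite{BM,Shen}.

\begin{lemma}\label{lem:eat}
The output $X$ of Proxy Eating is feasible and satisfies OE. If the proxy is ordered, then $X$ satisfies SEF with respect to $\Sigma$.
\end{lemma}

\begin{proof}
Feasibility is clear. Give school $a$ the price $e^{-\tau_a}$. Every school with a positive price is full, so the total cost of $X$ is $\sum_a c_ae^{-\tau_a}$. No feasible matrix costs more. If $x_{ia}>0$ and $b\succ_i a$, then $\tau_b<\tau_a$, so $b$ is strictly more expensive than $a$. A row that dominates $X_i$ arises from it by moving mass to better schools. A dominating matrix $X'\ne X$ would thus cost strictly more than $X$. This proves OE.

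Now let the proxy be ordered, and let the distribution of $\sigma(i)$ dominate that of $\sigma(j)$. We claim that $G_i\ge G_j$. Otherwise $G_j\ge G_i$ and $G_j\ne G_i$. Then $p_{li}\ge p_{lj}$ for $l\ne i,j$. Also $p_{ji}-\frac12=\int(G_j-G_i)\,dG_j>0$, because $G_j$ must increase somewhere on each component of the open set $\{G_j>G_i\}$. Since $\E\sigma(i)=1+\sum_{l\ne i}p_{li}$, we get $\E\sigma(i)>\E\sigma(j)$, a contradiction.

Finally, let $S$ consist of the $r$ favorite schools of $i$, and let $\tau=\max_{a\in S}\tau_a$. Agent $i$ eats from $S$ until time $\tau$, and nobody does so afterwards. Hence $X_i(S)=G_i(\tau)\ge G_j(\tau)\ge X_j(S)$.
\end{proof}

\subsection{Overbooked Rounding}

The second stage takes a feasible matrix $X$ and an integer $k\ge1$. A \emph{seating} is an injective map from agents to seats.

\begin{algorithm}[htbp]
Give each school $a$ a set of $c_a+k$ labeled seats\;
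Among the distributions on seatings that put agent $i$ in school $a$ with probability $x_{ia}$ for all $i,a$, take the one with maximum entropy\;
Draw a seating from it and output the school $Y_i$ of each agent\;
\caption{Overbooked Rounding}
\end{algorithm}

\paragraph{Analysis.} Consider the seatings that use only pairs with $x_{ia}>0$. Their convex hull is a bipartite matching polytope. Spreading each $x_{ia}$ evenly over the seats of $a$ gives a point that satisfies all of its inequality constraints strictly. This point is therefore a combination of all these seatings with positive weights. It follows that the entropy maximizer exists and gives each of them positive probability. By the Lagrange conditions, the probability of a seating is proportional to its \emph{weight} $\prod_i\lambda_{iY_i}$, for some numbers $\lambda_{ia}\ge0$ that vanish exactly when $x_{ia}=0$. The lottery is $k$-overbooked by construction.

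For a set $S$ of agents, let $\mu_S$ be the distribution on seatings of $S$ alone with weights $\prod_{i\in S}\lambda_{iY_i}$. The first assertion below is a classical property of weighted matchings (see~\cite{HL,COSW}). We include the short proof.

\begin{lemma}\label{lem:vac}
Under $\mu_S$, the events that two distinct seats are vacant are nonpositively correlated. Moreover, each school has at least $k$ vacant seats in expectation.
\end{lemma}

\begin{proof}
Let $s\ne t$ be seats. Take seatings $M,M'$ of $S$ such that $M$ leaves both vacant. In the symmetric difference of $M$ and $M'$, every agent has degree $0$ or $2$. So the component of $s$ is a single vertex, or a path that starts with an edge of $M'$ and ends with an edge of $M$. It does not contain $t$. Exchange $M$ and $M'$ on this component. The first seating still leaves $t$ vacant, and the second now leaves $s$ vacant. The operation is injective and preserves the product of the weights. This proves the first assertion.

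For $l\notin S$, write $\lambda_{lt}$ for the weight of $l$ at the school of seat $t$. Then
\[
\mu_{S\cup\{l\}}[s\text{ vacant}]=\frac{\sum_{t\ne s}\lambda_{lt}\,\mu_S[s,t\text{ vacant}]}{\sum_t\lambda_{lt}\,\mu_S[t\text{ vacant}]}\le\mu_S[s\text{ vacant}].
\]
So expected vacancies are smallest for $S=[n]$, where they equal $c_a+k-\sum_ix_{ia}\ge k$.
\end{proof}

We can now describe the joint distribution of two agents.

\begin{lemma}\label{lem:pair}
Fix $i\ne j$. The output of Overbooked Rounding has the following properties.
\begin{enumerate}
\item[(a)] There are probability vectors $u,u'$ and a symmetric nonnegative matrix $\kappa$ with row sums at most $1/k$ such that
\[
\Pr[Y_i=a,Y_j=b]=\frac{u_au'_b(1-\kappa_{ab})}{1-\delta},\qquad\text{where }\delta=\sum_{a,b}u_a\kappa_{ab}u'_b<1.
\]
\item[(b)] We have $\Pr[Y_i=a,Y_j=b]=r_{ab}\,x_{ia}x_{jb}$, where $\frac{k-1}{k+1}\le r_{ab}\le(1+\frac1k)^2$.
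\item[(c)] We have $r_{ab}=\beta_a+\beta'_b+R_{ab}$ for some vectors $\beta,\beta'$ and a matrix $R$ whose absolute row and column sums are at most $(k+2)/k^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work under $\mu_S$ with $S=[n]\setminus\{i,j\}$. Let $v_a\ge k$ be the expected number of vacant seats at $a$. Let $\Phi_{ab}$ be the expected number of ordered pairs of distinct vacant seats, the first at $a$ and the second at $b$. By Lemma~\ref{lem:vac}, $\Phi_{ab}=v_av_b(1-\kappa_{ab})$ with $\kappa$ symmetric and $0\le\kappa_{ab}\le1$. The total number of vacancies is the constant $V=\sum_bv_b$. Hence $\sum_b\Phi_{ab}=v_a(V-1)$, which says
\begin{equation}\label{eq:sum}
\sum_b\kappa_{ab}v_b=1.
\end{equation}
In particular, the row sums of $\kappa$ are at most $1/k$. The probability of $\{Y_i=a,Y_j=b\}$ is proportional to $\lambda_{ia}\lambda_{jb}\Phi_{ab}$. This gives (a), with $u_a\propto\lambda_{ia}v_a$ and $u'_b\propto\lambda_{jb}v_b$.

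Put $\alpha_a=\sum_b\kappa_{ab}u'_b$. Under $\mu_{S\cup\{j\}}$, the expected number of vacancies at $a$ is
\[
\frac{\sum_b\lambda_{jb}\Phi_{ab}}{\sum_b\lambda_{jb}v_b}=v_a(1-\alpha_a),
\]
and this is at least $k$. So $h_a:=1/(1-\alpha_a)$ satisfies $1\le h_a\le v_a/k$. By \eqref{eq:sum},
\begin{equation}\label{eq:h}
\sum_a\kappa_{ab}h_a\le\frac1k\quad\text{for all $b$},\qquad\text{and hence}\qquad\sum_a(h_a-1)=\sum_a\alpha_ah_a\le\frac1k.
\end{equation}
The same bounds hold for $h'_b:=1/(1-\sum_au_a\kappa_{ab})$.

Summing (a) gives $u_a=(1-\delta)h_ax_{ia}$ and $u'_b=(1-\delta)h'_bx_{jb}$. We may therefore take
\[
r_{ab}=(1-\delta)(1-\kappa_{ab})h_ah'_b.
\]
By \eqref{eq:h}, $h_a$ and $h'_b$ are at most $1+1/k$. Thus $\alpha_a\le1/(k+1)$, and so $\delta\le1/(k+1)$. Together with $\kappa_{ab}\le1/k$, this proves (b).

For (c), expand $h_ah'_b=h_a+h'_b-1+(h_a-1)(h'_b-1)$ and set
\[
R_{ab}=(1-\delta)\bigl[(h_a-1)(h'_b-1)-\kappa_{ab}h_ah'_b\bigr].
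\]
By \eqref{eq:h}, $\sum_a|R_{ab}|\le(h'_b-1)/k+h'_b/k\le(k+2)/k^2$. The row sums are bounded in the same way.
\end{proof}

For any proxy, (b) and \eqref{eq:mono} show that the two algorithms together give $\Pr[Y_j\succ_iY_i]\le(1+1/k)^2p_{ji}$. We now turn to exact guarantees.

\subsection{One Extra Seat for Priority Classes}

\begin{theorem}\label{thm:one}
Apply Overbooked Rounding with $k=1$ to any feasible matrix $X$. If $X_i$ dominates $X_j$ under $\succ_i$, then $\Pr[Y_j\succ_iY_i]\le1/2$. Consequently, if $\Sigma$ ranks classes of agents in a fixed order and breaks ties uniformly within classes, then some $1$-overbooked lottery satisfies OE, SEF and LEF.
\end{theorem}

\begin{proof}
Number the schools from best to worst for $i$. For a nondecreasing function $\varphi:[m]\to[0,1]$, put
\[
\psi(a,b)=\mathbf 1[b<a]-\tfrac12+\varphi(b)-\varphi(a).
\]
Then $|\psi|\le1/2$, and dominance gives $\E\varphi(Y_j)\ge\E\varphi(Y_i)$. By Lemma~\ref{lem:pair}(a),
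\[
\Pr[Y_j\succ_iY_i]-\frac12\le\E\psi(Y_i,Y_j)\le\frac1{1-\delta}\Bigl(\sum_{a,b}u_au'_b\psi(a,b)+\frac\delta2\Bigr).
\]
For $\varphi(a)=\sum_{b<a}u'_b$, the double sum equals $-\|u'\|_2^2/2$. For $\varphi(b)=\sum_{a\le b}u_a$, it equals $-\|u\|_2^2/2$. The matrix $\kappa$ is symmetric and nonnegative with row sums at most $1$, so $\delta\le\|u\|_2\|u'\|_2$. One of the two choices thus makes the right side nonpositive.

For the consequence, give the agents of class $r$ the uniform density on $[r,r+1]$. This is an ordered proxy, so Proxy Eating gives OE and SEF. Within a class, SEF and the first assertion give LEF. By \eqref{eq:mono}, nobody envies an agent of a later class. LEF places no restriction on envy toward an earlier class.
\end{proof}

\subsection{Exact Fairness from Overlapping Densities}

Fix a proxy and two agents $i\ne j$, and write $p=p_{ji}$. For Borel sets $I,J\subseteq\R$, define
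\begin{align*}
U(I,J)&=\int_I\int_J\mathbf 1[t<s]\,g_i(s)g_j(t)\,dt\,ds,\\
K(I,J)&=U(I,J)-U(I,\R)G_j(J)-G_i(I)U(\R,J)+p\,G_i(I)G_j(J),\\
Q(I)&=\int_I\int_I\min\{g_i(s)g_j(t),\,g_i(t)g_j(s)\}\,dt\,ds.
\end{align*}
The quantity $K$ measures how correlation between the events $t_i\in I$ and $t_j\in J$ changes the probability that $j$ precedes $i$. The quantity $Q(I)$ measures how uncertain their order is within $I$. Note that $U(I,I)\ge Q(I)/2$.

We say that the pair is \emph{$\Gamma$-overlapping} if
\[
|K(I,J)|\le\Gamma\sqrt{Q(I)Q(J)}\qquad\text{for all $I,J$.}
\]
Exchanging $i$ and $j$ leaves $Q$ unchanged and replaces $K(I,J)$ by $-K(J,I)$. So the condition is symmetric in the two agents.

\begin{lemma}\label{lem:absorb}
If every pair is $\Gamma$-overlapping and $k\ge\max\{3,8\Gamma\}$, then Proxy Eating followed by Overbooked Rounding satisfies LEF.
\end{lemma}

\begin{proof}
Fix $i\ne j$. Let $I_a=\{s:y_i(s)=a\}$ and $J_b=\{t:y_j(t)=b\}$, and put
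\[
\mathcal Q=\sum_aQ(I_a)+\sum_bQ(J_b).
\]
Let $\nu$ be the measure with density $r_{ab}\,g_i(s)g_j(t)$ on $I_a\times J_b$. By Lemma~\ref{lem:pair}(b), it is a probability measure under which $(y_i(s),y_j(t))$ has the distribution of $(Y_i,Y_j)$.

\emph{The slack.} By \eqref{eq:mono}, the event $y_j(t)\succ_iy_i(s)$ is contained in $\{t<s\}$. It does not meet $I_a\times I_a$, where $y_i(s)=y_i(t)\succeq_iy_j(t)$. Nor does it meet $J_b\times J_b$, where $y_i(s)\succeq_iy_j(s)=y_j(t)$. Since $k\ge3$, we have $r_{ab}\ge1/2$. So for any $I$, the part of $I\times I$ with $t<s$ has $\nu$-measure at least $U(I,I)/2\ge Q(I)/4$. Averaging the bounds obtained from the two partitions gives
\begin{equation}\label{eq:slack}
\Pr[Y_j\succ_iY_i]\le\nu\{t<s\}-\mathcal Q/8.
\end{equation}

\emph{The error.} The rounding preserves marginals. Thus $\sum_br_{ab}G_j(J_b)=1$ whenever $G_i(I_a)>0$, and symmetrically. Therefore
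\[
\sum_{a,b}r_{ab}K(I_a,J_b)=\nu\{t<s\}-p-p+p.
\]
The matrix $K(I_a,J_b)$ has zero row and column sums, so we may replace $r$ by the matrix $R$ of Lemma~\ref{lem:pair}(c). Its absolute row and column sums are at most $2/k$. Hence
\[
\nu\{t<s\}-p\le\Gamma\sum_{a,b}|R_{ab}|\,\frac{Q(I_a)+Q(J_b)}2\le\frac\Gamma k\,\mathcal Q\le\frac{\mathcal Q}8.
\]
Together with \eqref{eq:slack}, this gives $\Pr[Y_j\succ_iY_i]\le p$.
\end{proof}

\begin{theorem}\label{thm:ratio}
Suppose $\Sigma$ has a proxy with $g_i\le\Lambda g_j$ for all $i,j$. Then some $\lceil8\Lambda\rceil$-overbooked lottery satisfies OE and LEF. If the proxy is ordered, this lottery also satisfies SEF.
\end{theorem}

\begin{proof}
Let $s'$ and $t'$ be independent with densities $g_i$ and $g_j$. Then $K(I,J)$ is the integral over $I\times J$, against $g_i(s)g_j(t)$, of
\[
\E\bigl[\mathbf 1[t<s]-\mathbf 1[t'<s]-\mathbf 1[t<s']+\mathbf 1[t'<s']\bigr].
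\]
The expression in brackets cannot equal $2$, since that would need $t<s\le t'<s'\le t$. Similarly it cannot equal $-2$. So $|K(I,J)|\le G_i(I)G_j(J)$. The hypothesis gives
\begin{equation}\label{eq:Q}
G_i(I)^2\le\Lambda Q(I),\qquad G_j(J)^2\le\Lambda Q(J).
\end{equation}
Every pair is thus $\Lambda$-overlapping. Since $\Lambda\ge1$, Lemmas~\ref{lem:eat} and~\ref{lem:absorb} apply.
\end{proof}

\subsection{Arbitrary Independent Scores}

Without overlap, we can still match Theorem~\ref{thm:lower}(ii) up to logarithmic factors. The proof uses the standard dual description of the sets that support a pairwise independent distribution, as in Austrin and H{\aa}stad~\cite{AH}.

\begin{theorem}\label{thm:indep}
Let $\Sigma$ come from independent scores. Put $c=\max_ac_a$, $L=\ln(8n^2m)$ and $k=\lceil\sqrt{2cL}+L\rceil+2$. Then some $k$-overbooked lottery satisfies OE and LEF. If the scores are stochastically ordered, this lottery also satisfies SEF.
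\end{theorem}

\begin{proof}
Run Proxy Eating with the score densities to obtain $X$. By Lemma~\ref{lem:eat} and \eqref{eq:mono}, it suffices to find a $k$-overbooked lottery with marginals $X$ in which the agents are pairwise independent.

Let $Y_1,\dots,Y_n$ be fully independent with these marginals, and let $\mathcal B$ be the event that $N_a>c_a+k$ for some $a$. By Bernstein's inequality, $\mathcal B$ has probability at most $me^{-L}=1/(8n^2)$, even after conditioning on the schools of any two agents.

Suppose the desired lottery does not exist. Then a separating hyperplane gives a function $q(Y)$, a sum of functions of two agents each, with $\E q=0$ and $q>0$ outside $\mathcal B$. Write $q=\sum_iq_i+\sum_{i<j}q_{ij}$, where $q_i=\E[q\mid Y_i]$ and $q_{ij}=\E[q\mid Y_i,Y_j]-q_i-q_j$. There are at most $n^2$ terms. Each depends on at most two agents and has expected absolute value at most $3\E|q|$. Therefore
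\[
\tfrac12\E|q|=\E\max\{-q,0\}\le\E\bigl[|q|\mathbf 1_{\mathcal B}\bigr]\le n^2\cdot\frac{3\E|q|}{8n^2}.
\]
This is impossible, because $\E|q|>0$.
\end{proof}

\section{Random Priorities Generated by Noisy Scores}\label{sec:gen}

We now apply the algorithms to priorities generated by $t_i=\theta_i+\xi_i$. Here $\theta_i$ is the estimated merit of agent $i$, with low values good, and the noise terms $\xi_i$ are independent with a common density $f$.

\subsection{Smooth Noise}

Call $f$ \emph{regular} if it is positive and infinitely differentiable on $\R$ and all its derivatives are integrable. Then $f$ and its derivatives are also bounded. The Gaussian, Gumbel, logistic and Cauchy densities are regular.

\begin{theorem}[Main theorem]\label{thm:main}
For every regular density $f$ and every $\Delta>0$, there is an integer $k(f,\Delta)$ with the following property. For any numbers of agents and schools, any capacities and preferences, and any merits in an interval of length $\Delta$, some $k(f,\Delta)$-overbooked lottery satisfies OE, SEF and LEF.
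\end{theorem}

Shift the merits into $[0,\Delta]$. Let $F$ be the distribution function of $f$, and put $F_\theta(t)=F(t-\theta)$. An agent of merit $\theta$ precedes one of merit $\theta'$ with probability $\int F_\theta\,dF_{\theta'}$. Theorem~\ref{thm:main} therefore follows from Theorem~\ref{thm:ratio} and the next lemma, which supplies an ordered proxy.

\begin{lemma}\label{lem:surgery}
For regular $f$ and $\Delta>0$, there are a constant $\Lambda$ and densities $g_\theta$, $\theta\in[0,\Delta]$, whose distribution functions $G_\theta$ are nonincreasing in $\theta$, such that for all $\theta,\theta'\in[0,\Delta]$,
\[
g_\theta\le\Lambda g_{\theta'}\qquad\text{and}\qquad\int G_\theta\,dG_{\theta'}=\int F_\theta\,dF_{\theta'}.
\]
\end{lemma}

A comparison probability is the area under the curve $t\mapsto(F_{\theta'}(t),F_\theta(t))$. We straighten the tails, which bounds the density ratios but changes all these areas slightly. We then restore the areas by inserting small loops. Correcting areas by loops is a familiar device in sub-Riemannian geometry and the theory of rough paths~\cite{FV}. Here it must be done for all pairs of merits at once, while preserving monotonicity in both $t$ and $\theta$.

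\begin{proof}
Let $0<\varepsilon<1<T$. Implied constants depend only on $f$ and $\Delta$.

\emph{Step 1: straightening.} For real $\theta$, let $H_\theta$ be the continuous distribution function that is supported on $[-T-1,T+1]$, equals $F_\theta$ on $[-T,0]\cup[\varepsilon,T]$, and is affine on each of $[-T-1,-T]$, $[0,\varepsilon]$ and $[T,T+1]$. Put
\[
\Xi(\theta,\theta')=\int F_\theta\,dF_{\theta'}-\int H_\theta\,dH_{\theta'}.
\]
The distributions $F_\theta$ and $H_\theta$ give the same mass to each of the five intervals cut out by $-T,0,\varepsilon,T$. A comparison changes only if both scores fall in the same straightened interval, where it becomes a fair coin. Hence $\Xi$ is the sum, over $I\in\{(-\infty,-T),(0,\varepsilon),(T,\infty)\}$, of
\[
\frac12\iint_{s,t\in I,\ s<t}\bigl[f(s-\theta)f(t-\theta')-f(t-\theta)f(s-\theta')\bigr]\,ds\,dt.
\]
In particular, $\Xi$ is smooth and antisymmetric.

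Consider the partial derivatives of $\Xi$ of orders $0$ to $10$ on $[-1,\Delta+1]^2$. Each such derivative of the integrand vanishes at $s=t$ and is $O(|t-s|)$. So the middle interval contributes $O(\varepsilon^3)$. The contributions of the tails tend to zero uniformly as $T\to\infty$, because the derivatives of $f$ are integrable. Choose $T=T(\varepsilon)$ so that all these derivatives of $\Xi$ are $O(\varepsilon^3)$.

\emph{Step 2: factoring the error.} Fix a smooth function $\chi$ that equals $1$ on $[0,\Delta]$ and has compact support in $(-1,\Delta+1)$. Let $e_1,e_2,\dots$ be the real trigonometric system of period $\Delta+2$, in order of frequency. Expand the antisymmetric function $\chi(\theta)\chi(\theta')\Xi(\theta,\theta')$ in this system. On $[0,\Delta]^2$ we obtain
\[
\Xi(\theta,\theta')=\sum_{u<v}\gamma_{uv}\bigl[e_u(\theta)e_v(\theta')-e_v(\theta)e_u(\theta')\bigr],\qquad|\gamma_{uv}|=O(\varepsilon^3v^{-10}).
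\]
Index the nonzero terms by $r$, and put $\varphi_r=|\gamma_{uv}|^{1/2}e_u$ and $\psi_r=\operatorname{sgn}(\gamma_{uv})|\gamma_{uv}|^{1/2}e_v$. Let $b_r=\|\varphi_r\|_{C^1}+\|\psi_r\|_{C^1}$. Since $\|e_u\|_{C^1}=O(u)$, we have
\begin{equation}\label{eq:factor}
\Xi(\theta,\theta')=\sum_r\bigl[\varphi_r(\theta)\psi_r(\theta')-\psi_r(\theta)\varphi_r(\theta')\bigr],\qquad B:=\sum_rb_r=O(\varepsilon^{3/2}).
\end{equation}

\emph{Step 3: inserting loops.} On $[0,1]$, let
\[
\alpha(s)=\sin2\pi s,\qquad\beta(s)=(\cos4\pi s-\cos2\pi s)/\pi.
\]
Both functions vanish at the endpoints and have mean zero. Moreover $\int\alpha\,d\beta=1=-\int\beta\,d\alpha$ and $\int\alpha\,d\alpha=\int\beta\,d\beta=0$.

Divide $[0,\varepsilon]$ into consecutive intervals of lengths $\varepsilon b_r/B$. On the $r$th interval, parametrized affinely by $s\in[0,1]$, define
\[
\eta_\theta=\varphi_r(\theta)\alpha(s)+\psi_r(\theta)\beta(s).
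\]
Put $\eta_\theta=0$ elsewhere, and everywhere if $B=0$. Then $\eta_\theta$ is Lipschitz in $t$ and has integral zero. It satisfies
\[
|\partial_t\eta_\theta|=O(B/\varepsilon)=O(\varepsilon^{1/2})\ \text{ a.e.},\qquad|\partial_\theta\eta_\theta|=O(\varepsilon^{3/2}).
\]
By \eqref{eq:factor}, $\int\eta_\theta\,d\eta_{\theta'}=\Xi(\theta,\theta')$. Since $H_{\theta'}$ is affine on $[0,\varepsilon]$, we have $\int\eta_\theta\,dH_{\theta'}=0$. Integration by parts gives $\int H_\theta\,d\eta_{\theta'}=0$ as well. So $G_\theta=H_\theta+\eta_\theta$ satisfies
\[
\int G_\theta\,dG_{\theta'}=\int H_\theta\,dH_{\theta'}+\Xi(\theta,\theta')=\int F_\theta\,dF_{\theta'}.
\]

\emph{Step 4: monotonicity.} Let $c_0>0$ be the minimum of $f$ on $[-\Delta,1]$. For $t\in(0,\varepsilon)$ and $\theta\in[0,\Delta]$, we have $\partial_tH_\theta\ge c_0$ and $\partial_\theta H_\theta\le-c_0$. Fix $\varepsilon$ so small that both derivatives of $\eta$ are at most $c_0/2$ in absolute value. Then $G_\theta$ is a distribution function and is nonincreasing in $\theta$ on $[0,\varepsilon]$. Elsewhere it equals $H_\theta$, which is nonincreasing in $\theta$ by construction. With $\varepsilon$ and $T$ now fixed, the density of $G_\theta$ lies between two positive constants almost everywhere on $[-T-1,T+1]$, uniformly in $\theta\in[0,\Delta]$, and vanishes outside. Take $\Lambda$ to be the ratio of these constants.
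\end{proof}

\subsection{Plackett--Luce Priorities}

In the Plackett--Luce model, agent $i$ has a weight $w_i>0$. Each successive rank goes to a remaining agent with probability proportional to her weight, so $p_{ji}=w_j/(w_i+w_j)$. This is the noisy-score model with Gumbel noise and $\theta_i=-\ln w_i$, so Theorem~\ref{thm:main} applies. An explicit proxy shows that the dependence on the weights is very mild.

\begin{theorem}\label{thm:PL}
There is an absolute constant $C$ with the following property. For every Plackett--Luce priority with $\max_{i,j}w_i/w_j\le W$, and for all capacities and preferences, some $k$-overbooked lottery with $k\le C\sqrt{1+\ln W}$ satisfies OE, SEF and LEF.
\end{theorem}

We need a sharper overlap bound, in which a large density ratio is offset by a small probability $p=p_{ji}$.

\begin{lemma}\label{lem:sharp}
Let $g_i,g_j$ be positive and put $\ell=g_j/g_i$. Suppose that $1/\Lambda\le\ell\le\Lambda$, and that $\ell(t)\le M\ell(s)$ whenever $t<s$. Then the pair is $\Gamma$-overlapping with $\Gamma=\sqrt M+2\sqrt{2pM\Lambda}+p\Lambda$.
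\end{lemma}

\begin{proof}
We have $Q(I)=\int_0^\infty G_i(I\cap\{\ell>z\})^2\,dz$. By the second hypothesis and Cauchy--Schwarz,
\begin{align*}
U(I,J)&\le\int_I\int_J\min\{M\ell(s),\ell(t)\}\,dG_i(t)\,dG_i(s)\\
&=\int_0^\infty G_i(I\cap\{M\ell>z\})\,G_i(J\cap\{\ell>z\})\,dz\le\sqrt{M\,Q(I)Q(J)}.
\end{align*}
Apply this to the three occurrences of $U$ in the definition of $K$. Then use $Q(\R)\le2p$ and \eqref{eq:Q}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:PL}]
Let $V_1,V_2,Z$ be independent Gamma variables with scale $1$ and shapes $\frac12,\frac12,2$. Let $g$ be the density of $\xi=V_1-V_2+\ln Z$. We use the densities $g_i(t)=g(t-\theta_i)$, where $\theta_i=-\ln w_i$. They are stochastically ordered.

\emph{They form a proxy.} For an independent copy $\xi'$ of $\xi$,
\[
\xi-\xi'=\ln\bigl(Ze^{-(V_2+V_1')}\bigr)-\ln\bigl(Z'e^{-(V_1+V_2')}\bigr).
\]
Each sum in an exponent is a standard exponential variable, so each factor $e^{-(\cdot)}$ is uniform on $(0,1)$. A Gamma variable of shape $2$ times an independent uniform variable is standard exponential. So $\xi-\xi'=\ln(E/E')$ for independent standard exponentials $E,E'$. Hence
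\[
\Pr[\theta_j+\xi'<\theta_i+\xi]=\Pr[E'/w_j<E/w_i]=\frac{w_j}{w_i+w_j}.
\]

\emph{The shape of $g$.} Put $\omega(x)=e^{-|x|}(1+|x|)^{-1/2}$. We claim that $g/\omega$ lies between two positive absolute constants. The density of $V_1-V_2$ is
\[
h(x)=\frac{e^{-|x|}}\pi\int_0^\infty\frac{e^{-2z}}{\sqrt{z(z+|x|)}}\,dz.
\]
Since $z+|x|\le(1+z)(1+|x|)$, we have $h=\Omega(\omega)$ everywhere. Also $h=O(\omega)$ for $|x|\ge1$. The density of $\ln Z$ is $q(x)=e^{2x-e^x}=O(e^{-2|x|})$. From $\omega(y)\le\omega(x-y)/\omega(x)\le1/\omega(y)$ and $\int q/\omega<\infty$, we get $\omega*q=\Theta(\omega)$. Finally, the restriction of $h$ to $[-1,1]$ contributes $O(e^{-2|x|})=O(\omega(x))$ to $g=h*q$. This proves the claim.

\emph{Overlap.} Label a pair so that $d=\theta_j-\theta_i\in[0,\ln W]$, and shift time so that $\theta_i=0$. Up to absolute constant factors, $\ell(t)$ equals
\[
e^{|t|-|t-d|}\cdot\Bigl(\frac{1+|t|}{1+|t-d|}\Bigr)^{1/2}.
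\]
The first factor is nondecreasing and lies in $[e^{-d},e^d]$. The second lies in $[(1+d)^{-1/2},1]$ for $t\le d/2$, and in $[1,(1+d)^{1/2}]$ for $t\ge d/2$. So Lemma~\ref{lem:sharp} applies with $\Lambda=O(e^d\sqrt{1+d})$ and $M=O(\sqrt{1+d})$. Since $p=1/(1+e^d)\le e^{-d}$, it gives $\Gamma=O(\sqrt{1+d})$. Lemmas~\ref{lem:eat} and~\ref{lem:absorb} complete the proof.
\end{proof}

\section{Conclusion}

For regular noise and a bounded range of merit, a constant number of spare seats per school removes the conflict between ordinal efficiency and the two forms of envy-freeness. Three questions remain. First, is any overbooking needed in these models? Our lower bound for independent scores uses scores that are not stochastically ordered. Second, can the number of spare seats be made independent of the range of merit, for example for Gaussian or Plackett--Luce priorities? Third, our results concern existence, and we claim no bound on running time. The standard methods for maximum-entropy distributions on bipartite matchings are approximate~\cite{JSV,SV}. Can a lottery with the exact guarantees be sampled in polynomial time?

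\end{document}
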